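\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Rad}{\mathrm{Rad}}

\begin{document}
\title{Robust learning with Lipschitz and convex losses\\ from a Gaussian number of outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chinot, Lecu\'e and Lerasle proved that a convex class can be learned with a Lipschitz and convex loss, under second moment assumptions and in the presence of outliers, at a rate given by a Rademacher fixed point. For heavy-tailed designs, this can require exponentially more labelled data than in the Gaussian case. We show that the surplus may be unlabelled. Under the same assumptions on the data, our estimator attains their bounds, up to absolute constants, when only a random subset of the outputs is observed. The size of this subset is governed by the Gaussian mean width, whatever the tails of the design. An extra logarithmic factor appears if the Bernstein condition holds on a single sphere, and disappears if it holds on a slightly larger ball.

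In contrast with earlier Gaussian-width bounds for heavy-tailed data, we use no distance oracle, no norm equivalence and no smoothness of the loss. When all outputs are observed, the result also reduces the complexity and contamination terms of the original theorem.
\end{abstract}

\section{Introduction}

This paper asks how many outputs are needed to learn from a heavy-tailed and corrupted dataset when the loss is Lipschitz and convex. Let $F$ be a class of real functions on $\mathcal X$, let $P$ be a distribution on $\mathcal X\times\mathcal Y$ and let $\ell_f(X,Y)=\bar\ell(f(X),Y)$ be a loss. The target is a minimizer $f^*$ of the risk over $F$. An estimator $\hat f\in F$ is judged by $\|\hat f-f^*\|_{L_2}$ and by its excess risk $P\cL_{\hat f}$, where $\cL_f=\ell_f-\ell_{f^*}$. Two assumptions are in force throughout.

\begin{Assumption}\label{a:loss}
For every $y$, the function $\bar\ell(\cdot,y)$ is convex and $L$-Lipschitz on $\R$.
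\end{Assumption}

\begin{Assumption}\label{a:convex}
$F$ is a convex subset of $L_2$.
\end{Assumption}

The quantile, Huber, hinge and logistic losses satisfy Assumption~\ref{a:loss}.

Chinot, Lecu\'e and Lerasle \cite{CLL} studied this problem under a local Bernstein condition with constant $A$. Their main result \cite[Theorem~2]{CLL} concerns the minmax median-of-means estimator built on $N$ labelled points and $K\ge 7|\cO|/3$ blocks, where $|\cO|$ is the number of outliers. With probability at least $1-e^{-K/2016}$,
\begin{equation}\label{eq:CLL}
\max\big(\|\hat f-f^*\|_{L_2}^2,\ AP\cL_{\hat f}\big)\lesssim \max\Big(\tilde r_N^2,\ A^2L^2\frac KN\Big),
\end{equation}
where $\tilde r_N$ is a fixed point of local Rademacher averages. For sub-Gaussian designs, the benchmark is the fixed point $r^G_N$ of Gaussian mean widths \cite[Theorem~1]{CLL}. Section~3.2.3 of \cite{CLL} shows that $\tilde r_N$ can be much larger than $r_N^G$ when the design has few moments.

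The strongest results known to us on this gap are those of Bartl and Mendelson \cite{BM1,BM2} and Mendelson \cite{M}. They reach Gaussian rates with heavy tails when the statistician is given a \emph{distance oracle}, that is, the $L_2$ metric on $F$ up to constants. They also assume $L_4/L_2$ norm equivalence. The learning theorems of \cite{BM2,M} are stated for uncorrupted samples, for the square loss or a loss with bounded second derivative, and in situations where a global Bernstein condition holds. In another direction, Minsker and Mathieu \cite{MM} and Oliveira and Resende \cite{OR} analysed other robust risk minimizers, with complexities that are again given by empirical processes. For the square loss, \cite{OR} obtains the optimal dependence on the number of outliers.

We show that the Rademacher complexity constrains only the number of \emph{inputs}. Suppose that the $N$ inputs are observed, but only $n$ outputs, chosen at random. We construct an estimator which satisfies, with probability at least $1-9e^{-x}$,
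\begin{equation}\label{eq:intro}
\max\big(\|\hat f-f^*\|_{L_2}^2,\ AP\cL_{\hat f}\big)\lesssim \max\Big(\tilde r_N^2,\ A^2L^2\frac KN,\ (r_n^G)^2,\ A^2L^2\frac xn\Big),
\end{equation}
see Theorem~\ref{th:main} and Corollary~\ref{cor:rate} for the exact conditions. When $n=N$, the last two terms can be dropped and the first two can be reduced. The estimator does not use $A$, the fixed points or the $L_2$ metric. Under our assumptions this metric cannot be estimated from the inputs (Proposition~\ref{p:metric}), so \eqref{eq:intro} is not obtained by learning a distance oracle first.

The estimator alters the values of each function at the inputs. The alteration is small on average, so it barely changes a Lipschitz risk. It is chosen so that the altered class has a small Rademacher average over a few random indices. Both properties can be checked on the inputs alone, and the unknown metric serves only to prove that such an alteration exists.

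Several ingredients are borrowed. Treating each link of a generic chain robustly is the idea of \cite{BM1,BM2}, and truncating links at a level that depends on their scale goes back to bracketing arguments \cite{Oss}. Successive localization is used in \cite{Kol,M}. Covers built from unlabelled data are a standard tool in semi-supervised classification \cite{BB}. The analysis of clipped processes follows \cite{LM,OR}, and the convexity argument that handles large distances comes from \cite{CLL}.

Section~\ref{s:main} defines the estimator, states the results and gives examples. Section~\ref{s:comp} compares unlabelled inputs with distance oracles. The main theorem is proved in Appendix~\ref{s:proof}.

\paragraph{Notations}
We write $Pg$ for the expectation of $g$ under $P$, and $L_q$ norms refer to $P$ unless another measure is specified. For a real random variable $W$, let $\|W\|_p=(\E|W|^p)^{1/p}$. The $\sigma_i$ are independent random signs. For $T\subset L_2$, $w(T)$ is the expected supremum of the canonical Gaussian process on $T$. Clipping at level $b$ is denoted by $\phi_b(u)=\max(-b,\min(u,b))$, and $\phi_bh=\phi_b\circ h$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. As usual, suprema of processes are assumed to reduce to countable suprema.

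\section{Robust estimators using few outputs}\label{s:main}

\subsection{The estimator}

\begin{Assumption}\label{a:data}
The pairs $(X_i,Y_i)_{i\le N}$ are independent with laws $P_i$, and $P=N^{-1}\sum_iP_i$. The dataset $(X_i',Y_i')_{i\le N}$ agrees with them outside a set $\cO$ of at most $K$ indices. This set and the outliers may depend arbitrarily on $(X_i,Y_i)_{i\le N}$. The statistician observes every $X_i'$, and observes $Y_i'$ for $i\in S$, where $S$ is a uniform random subset of $\{1,\dots,N\}$ of size $n$, independent of all the above.
\end{Assumption}

For $n=N$, this contains the framework of \cite{CLL}. To see this, put independent copies of distinct inliers at the positions of the outliers. The average law then has the same excess risk and the same distances to $f^*$ as the law $P$ of \cite{CLL}. By exchangeability, Assumption~\ref{a:data} also covers an i.i.d.\ sample with $n$ labelled and $N-n$ unlabelled points.

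From $S$, generate indices $I_1,\dots,I_n$ as follows. Order $S$ at random. If $k$ distinct indices have been drawn so far, repeat one of them, chosen uniformly, with probability $k/N$, and otherwise take the next element of $S$. The $I_l$ are then i.i.d.\ uniform on $\{1,\dots,N\}$ and their outputs are observed. The set $S$ is used in no other way.

The parameters of the estimator are $K$, a confidence level $x\in[1,K]$, a function $f_0\in F$ and a crude upper bound $D$ on $\|f_0-f^*\|_{L_1}$. Let $\kappa$ be a small absolute constant, fixed in the proof, and set
\[
t_j=2^{2-j}LD,\qquad \tau(t)=\frac{\kappa Nt}{LK},\qquad
G_0=\Big\{f\in F:\ \frac1N\sum_{i=1}^N\big|\phi_{\tau(t_0)}\big((f-f_0)(X_i')\big)\big|\le 2D\Big\}.
\]
Round $j\ge0$ starts from a set $G_j$ and an element $f_j\in G_j$, arbitrary if $j\geq1$. For $f\in G_j$, define
\[
u_f(i)=\phi_{\tau(t_j)}\big((f-f_j)(X_i')\big),\qquad
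\bar R(f)=\frac1N\sum_{i=1}^N\bar\ell\big(f_j(X_i')+u_f(i),Y_i'\big).
\]
The criterion $\bar R$ involves all the outputs. The next definition says when $m$ outputs are enough to estimate it.

\begin{Definition}\label{d:adm}
An integer $m\in[1,n]$ is \textbf{admissible} in round $j$ if there are vectors $(v_f)_{f\in G_j}$ in $\R^N$ such that, with $p=x+\log(n/m)$,
\begin{equation}\label{eq:adm}
\sup_{f\in G_j}\frac1N\sum_{i=1}^N|u_f(i)-v_f(i)|\le\frac{t_j}{100L},\qquad
\Big\|\sup_{f\in G_j}\Big|\frac1m\sum_{l=1}^m\sigma_lv_f(U_l)\Big|\Big\|_p\le\frac{t_j}{400L}.
\end{equation}
Here the $U_l$ are i.i.d.\ uniform on $\{1,\dots,N\}$, and the norm is taken over $(\sigma_l,U_l)$ only.
\end{Definition}

Suppose that $n<N$. Let $m_j$ be the least admissible integer. If there is none, or if fewer than $m_j$ of the indices $I_l$ remain unused, stop and return $\hat f=f_j$. Otherwise, choose vectors $v_f$ satisfying \eqref{eq:adm}, then take the next $m_j$ indices $I_l$ and set
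\begin{gather*}
\hat R(f)=\frac1{m_j}\sum_l\bar\ell\big(f_j(X'_{I_l})+v_f(I_l),Y'_{I_l}\big),\\
G_{j+1}=\Big\{f\in G_j:\ \hat R(f)\le\inf_{G_j}\hat R+\frac{t_j}4\Big\}.
\end{gather*}
If $n=N$, use $\hat R=\bar R$ in this update, perform $N$ rounds and return $\hat f=f_N$.

\subsection{Theoretical results}

\subsubsection{Setting}

\begin{Assumption}\label{a:bern}
There are $A>0$ and $0<r\le r_0\le AL$ such that $\|f-f^*\|_{L_2}^2\le AP\cL_f$ for all $f\in F$ with $r\le\|f-f^*\|_{L_2}\le r_0$.
\end{Assumption}

The case $r_0=r$ is the local Bernstein condition of \cite{CLL}. The sufficient conditions in Section~5 of that paper give it on a whole ball. Nothing is lost by requiring $r_0\le AL$: since $P\cL_f\le L\|f-f^*\|_{L_2}$, the inequality fails at any larger distance.

Let $H_s=\{f-f^*:f\in F,\ \|f-f^*\|_{L_2}\le s\}$. The complexity used in \cite{CLL} is, up to constants,
\[
\Rad_N(s)=\E\sup_{h\in H_s}\Big|\frac1N\sum_{i=1}^N\sigma_ih(X_i)\Big|.
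\]
Write $H=H_r$ and $\tau=\tau(r^2/A)/2=\kappa Nr^2/(2ALK)$. Our parameters are
\begin{gather*}
\cR=\E\sup_{h\in H}\Big|\frac1N\sum_{i=1}^N\sigma_i\phi_\tau h(X_i)\Big|,\qquad
\cB=\sup_{h\in H}P\big(|h|-\tau/2\big)_+,\\
\cW=\inf\Big\{w(T):\ T\subset L_2,\ \forall h\in H\ \exists g\in T,\ \|h-g\|_{L_1}\le\frac{\kappa r^2}{AL}\Big\}.
\end{gather*}
The contraction principle, the inequality $(|u|-a)_+\le u^2/(4a)$ and the choice $T=H$ give
\begin{equation}\label{eq:compare}
\cR\le2\,\Rad_N(r),\qquad \cB\le\frac{ALK}{\kappa N},\qquad \cW\le w(H_r).
\end{equation}
Finally, let $J=1+\lfloor\log_2(4ALD/r^2)\rfloor$. This is the number of levels $t_j\ge r^2/A$.

\subsubsection{Main results}

\begin{Theorem}\label{th:main}
There are absolute constants $\kappa,C_0>0$ for which the following holds. Let Assumptions~\ref{a:loss}--\ref{a:bern} hold, let $1\le x\le K$ and let $D\ge\max(r,\|f_0-f^*\|_{L_1})$. Suppose that
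\begin{equation}\label{eq:inputs}
\cR+\cB+r\sqrt{\frac xN}\le\frac{\kappa r^2}{AL}.
\end{equation}
Suppose also that either $n=N\ge J$, or
\begin{equation}\label{eq:outputs}
n\ge C_0\,\frac{A^2L^2}{r^4}\big(\cW^2+r^2x\big)\Big(1+\frac{r^2}{r_0^2}J\log^2J\Big).
\end{equation}
Then, with probability at least $1-9e^{-x}$,
\[
\|\hat f-f^*\|_{L_2}\le r\qquad\text{and}\qquad P\cL_{\hat f}\le\frac{r^2}A .
\]
\end{Theorem}

By \eqref{eq:compare}, condition \eqref{eq:inputs} holds as soon as
\begin{equation}\label{eq:old}
\Rad_N(r)\le\frac{\kappa r^2}{6AL}\qquad\text{and}\qquad r^2\ge\frac{9A^2L^2}{\kappa^2}\,\frac KN.
\end{equation}
Up to constants, these are the conditions that define the rate \eqref{eq:CLL}. The case $n=N$, $x=K$, $r_0=r$ therefore recovers the bounds of \cite[Theorem~2]{CLL}. The only additional information used is $D$, which may be too large by a factor exponential in $N$. Condition \eqref{eq:outputs} says how many outputs are enough to keep the same accuracy.

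To express the result as a rate, let $c_1$ be a small absolute constant and define
\[
\tilde r_N=\inf\Big\{s>0:\Rad_N(s)\le\frac{c_1s^2}{AL}\Big\},\qquad
r_n^G=\inf\Big\{s>0:w(H_s)\le\frac{c_1\sqrt n\,s^2}{AL}\Big\}.
\]

\begin{Corollary}\label{cor:rate}
Let $r^2=C_1\max\big(\tilde r_N^2,\ A^2L^2K/N,\ (r_n^G)^2,\ A^2L^2x/n\big)$, where $C_1$ is a large absolute constant. Let Assumptions~\ref{a:loss}--\ref{a:bern} hold with $r_0^2\ge r^2J\log^2J$, and let $x$ and $D$ be as in Theorem~\ref{th:main}. Then $\|\hat f-f^*\|_{L_2}\le r$ and $P\cL_{\hat f}\le r^2/A$ with probability at least $1-9e^{-x}$.
\end{Corollary}

\begin{proof}
By convexity of $F$, the ratios $\Rad_N(s)/s$ and $w(H_s)/s$ are non-increasing. The inequalities defining both fixed points thus hold at $s=r$. For $c_1$ small and $C_1$ large, they give \eqref{eq:old} and \eqref{eq:outputs}.
\end{proof}

The $L_1$ tolerance in $\cW$ keeps \eqref{eq:outputs} useful when $w(H_r)$ is large or infinite. For i.i.d.\ data and a class $\mathcal F\subset L_2$ of centered functions, let $\Sigma_n=\E\sup_{g\in\mathcal F}|\sum_{i\le n}g(X_i)|$. The decomposition theorem for empirical processes \cite[Theorem~6.8.3]{Tal} gives $\mathcal F\subset\mathcal F_1+\mathcal F_2$, with $w(\mathcal F_1)\lesssim \Sigma_n/\sqrt n$ and $\sup_{g\in\mathcal F_2}\|g\|_{L_1}\lesssim \Sigma_n/n$. Applied to $\{h-Ph:h\in H\}$, it yields $\cW\lesssim\sqrt n\,\Rad_n(r)+r$ whenever $\Rad_n(r)$ is at most a small multiple of $r^2/(AL)$. Apart from constants and its last factor, \eqref{eq:outputs} is therefore never more demanding than the condition of \cite{CLL} for $n$ labelled points. This remark is not used in the proofs.

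\subsubsection{Some basic examples}

\emph{Convex sets of linear functionals.} Let $F=\{\langle\beta,\cdot\rangle:\beta\in B\}$ for an arbitrary convex set $B\subset\R^d$. If $X$ has a second moment, then $\Rad_N(r)\le r\sqrt{d/N}$. Hence $N\asymp A^2L^2(d+K)/r^2$ inputs suffice for \eqref{eq:inputs}. The number of outputs is then bounded through the Gaussian mean width, as if $X$ were Gaussian. Nothing has to be known about the covariance.

\emph{The $\ell_1$ ball.} The following is a version of the example in \cite[Section~3.2.3]{CLL}. Let $B$ be the unit ball of $\ell_1^d$. Let $X$ have i.i.d.\ symmetric coordinates, of modulus $d^{1/4}$ with probability $1/d$ and of modulus $1$ otherwise. Take the absolute loss and an independent Cauchy output, so that $f^*=0$. Linear forms satisfy an $L_4/L_2$ equivalence, so Assumption~\ref{a:bern} holds with absolute $A$ and $r_0$ by \cite[Section~5.1]{CLL}.

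For $r\le1$, testing on the vectors $\pm re_k/\sqrt2$ gives $\Rad_N(r)\ge rd^{1/4}/(3N)$. Thus \eqref{eq:CLL} needs at least of the order of $d^{1/4}/r$ outputs to guarantee accuracy $r$. On the other hand, $w(H_r)\lesssim\sqrt{\log(2d)}$. With $D=2$ and a number of inputs satisfying \eqref{eq:old}, Theorem~\ref{th:main} needs only
\[
n\asymp\frac{\log(2d)}{r^4}+\frac x{r^2}
\]
outputs. For this class one could also truncate the coordinates by hand. The theorem requires no such structure.

\emph{Fully labelled data.} Condition \eqref{eq:inputs} improves on \eqref{eq:old} in two ways, both familiar from trimmed-mean estimators \cite{LM,OR}.

First, $\cR$ can be much smaller than $\Rad_N(r)$. Keep the $\ell_1$ ball and $f^*=0$. Let $X$ be uniform on $\{-1,1\}^d$ with probability $1-1/N$, and uniform on $\{\pm\sqrt{dN}e_k:k\le d\}$ otherwise. Then $\Rad_N(r)\gtrsim r\sqrt{d/N}$ for $r\le1$, so \eqref{eq:CLL} does not tend to zero when $d\ge N$. In contrast, $\cR\le C\sqrt{\log(2d)/N}+\tau/N$ for an absolute $C$. Hence \eqref{eq:inputs} holds with $r^2\asymp AL\sqrt{\log(2d)/N}+A^2L^2K/N$.

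Second, suppose that $\|h\|_{L_q}\le Mr$ on $H$ for some $q>2$. Then $\cB\le(Mr)^q(2/\tau)^{q-1}$, and the term $A^2L^2K/N$ in \eqref{eq:CLL} can be replaced by
\[
A^2L^2\Big(\frac xN+M^2\Big(\frac KN\Big)^{2-2/q}\Big).
\]

\section{Comparison between unlabelled inputs and distance oracles}\label{s:comp}

Under the local Bernstein condition, no number of inputs provides a distance oracle.

\begin{Proposition}\label{p:metric}
Consider the absolute loss and the class of linear functions on $\R$. For every $r\le1/2$ and $\delta\in(0,1)$, there are two distributions at total variation distance at most $\delta$ which both satisfy Assumption~\ref{a:bern} with $A=1$ and $r_0=r$, and whose $L_2$ norms on $F$ differ by a factor at least $1/(2r)$.
\end{Proposition}

\begin{proof}
Take $Y=0$, so that $f^*=0$. Under the first law, $X=1$. Under the second, $X=1/(2r\sqrt\delta)$ with probability $\delta$ and $X=1$ otherwise, so that $1/(2r)\le\|X\|_{L_2}\le1/r$. In both cases $\E|X|\ge1$, and $\|\beta X\|_{L_2}=r$ forces $|\beta|\ge r^2$. The excess risk $|\beta|\,\E|X|$ is then at least $r^2$.
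\end{proof}

The next statement shows that the term $\tilde r_N^2$ cannot be removed from \eqref{eq:intro}, even if all outputs are observed. The underlying phenomenon is classical: small metric entropy does not ensure learnability when the design is unknown \cite{DKRZ}.

\begin{Proposition}\label{p:lower}
Consider the absolute loss. For every $N$ and $\varepsilon\in(0,1]$, there are a convex class $F$ and a finite family of distributions, each satisfying
\[
\|f-f^*\|_{L_2}^2\le P\cL_f\ \text{ on }F,\qquad \sup_s\Rad_N(s)\le\varepsilon,\qquad w(F-f^*)\le2\varepsilon,
\]
with the following property. For any $F$-valued estimator based on $N$ i.i.d.\ labelled points, there is a distribution in the family under which $P\cL_{\hat f}\ge\varepsilon/2$ with probability at least $1/2$.
\end{Proposition}

\begin{proof}
Let $q\ge 8N$ be a large prime. For each polynomial $\vartheta$ of degree at most $N$ over $\mathbb F_q$, let $\Gamma_\vartheta\subset\mathbb F_q^2$ be its graph. Two distinct graphs share at most $N$ points. Let $F$ be the convex hull of the functions $\varepsilon\mathbf 1_{\Gamma_\vartheta}$. Under $P_\vartheta$, let $X$ be uniform on $\Gamma_\vartheta$ and let $Y=1$.

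Almost surely, $0\le f\le f^*=\varepsilon$ for all $f\in F$. Thus $P\cL_f=\|f-f^*\|_{L_1}$, and the first two properties follow. Every vertex of $F$ other than $f^*$ has $L_2$ norm at most $\varepsilon\sqrt{N/q}$. Hence
\[
w(F-f^*)\le\varepsilon+\varepsilon\sqrt{2N(N+1)\log(q)/q}\le2\varepsilon
\]
for $q$ large.

Write $\hat f=\varepsilon\sum_{\vartheta'}\lambda_{\vartheta'}\mathbf 1_{\Gamma_{\vartheta'}}$ with convex weights. Under $P_\vartheta$, we have $P\cL_{\hat f}\ge\varepsilon(1-\lambda_\vartheta-N/q)$. Draw $\vartheta$ uniformly. Given the sample, it is uniform on a set of at least $q$ polynomials, of which at most four have weight $1/4$ or more. So $\lambda_\vartheta<1/4$ with probability at least $1-4/q\ge1/2$.
\end{proof}

In this example $\tilde r_N^2\lesssim\varepsilon$, whereas $(r_N^G)^2\lesssim\varepsilon/\sqrt N$.

\section{Conclusion}

For Lipschitz and convex losses, the additional data that a heavy-tailed design calls for can be unlabelled. A clipped Rademacher average determines how many inputs suffice, and the Gaussian mean width determines how many outputs suffice. This holds with adversarial outliers, under second moments and a local Bernstein condition, and without knowledge of the $L_2$ metric.

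The result has limitations. The estimator is not computationally efficient, and the observed outputs must be selected independently of the corruption. We do not know whether the factor $J\log^2J$ is needed when $r_0=r$, and we do not claim that \eqref{eq:outputs} is necessary for every class.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{s:proof}

We first show that the conclusion holds on certain events, and then bound the probabilities of these events.

Dividing the loss by $L$ and replacing $A$ by $AL$, we may assume that $L=1$. The letter $C$ denotes absolute constants that do not depend on $\kappa$ or $C_0$. We choose $\kappa$ so small that $C\kappa\le1/200$ for each of the finitely many such constants, and then choose $C_0$ large. We write $P_N$ for the empirical measure of the uncorrupted pairs $(X_i,Y_i)$.

Put $\rho=r^2/A$ and $\rho_0=r_0^2/A$. Since $\rho\le r\le D$, we have $J\ge3$ and $t_{J-1}\in[\rho,2\rho)$. By \eqref{eq:inputs} and the definition of $\tau$,
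\begin{equation}\label{eq:small}
\max\Big(\cR,\ \cB,\ r\sqrt{\frac xN},\ \frac{\tau K}N\Big)\le\kappa\rho .
\end{equation}
For $t\ge\rho$, define
\[
\alpha(t)=\max\Big(\sqrt{\frac t\rho},\ \frac t{\sqrt{\rho\rho_0}}\Big),\qquad
F_t=\{f\in F:\|f-f^*\|_{L_2}\le r\alpha(t)\}.
\]
Then $1\le\alpha(t)\le t/\rho$, and $\alpha(t)$ is proportional to $t$ on $[\rho_0,\infty)$. For $f\in F_t$, the function $h_f=(f-f^*)/\alpha(t)$ belongs to $H$ by convexity of $F$.

If $\|f-f^*\|_{L_2}=s\ge r$, Assumption~\ref{a:bern} and convexity of the risk give $P\cL_f\ge s\min(s,r_0)/A$. Therefore, for all $f\in F$ and $t\ge\rho$,
\begin{equation}\label{eq:growth}
\|f-f^*\|_{L_2}\ge r\alpha(t)\quad\Longrightarrow\quad P\cL_f\ge t.
\end{equation}

For a function $h$ on $\mathcal X$, let $\psi(h)=\ell_{f^*+h}-\ell_{f^*}$. Let $\Omega$ be the event on which, for all $h\in H$,
\begin{gather}
\#\{i:|h(X_i)|\ge\tau\}\le CK,\label{eq:O1}\\
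\big|P_N|\phi_\tau h|-\|h\|_{L_1}\big|\le C\kappa\rho,\label{eq:O2}\\
P_N\psi\big(\alpha(t)\phi_\tau h\big)\ge P\psi\big(\alpha(t)h\big)-C\kappa t\quad\text{for all }t\in\{\min(t_j,2\rho_0):j<J\}.\label{eq:O3}
\end{gather}

When $n<N$, a second event is needed. Put $\gamma=\cW+r\sqrt x$, which is finite by \eqref{eq:outputs}. Let $\Omega'$ be the event on which, for every $m\le n$, there are vectors $(\tilde h)_{h\in H}$ in $\R^N$ such that
\begin{gather}
\sup_{h\in H}\frac1N\sum_{i=1}^N|\phi_\tau h(X_i)-\tilde h(i)|\le C\kappa\rho+\frac{C\gamma}{\sqrt m},\label{eq:O4}\\
\Big\|\sup_{h\in H}\Big|\frac1m\sum_{l=1}^m\sigma_l\tilde h(U_l)\Big|\Big\|_p\le C\Big(1+\frac px\Big)\frac\gamma{\sqrt m}\quad\text{for all }p\ge1,\label{eq:O5}
\end{gather}
with $U_l$ as in Definition~\ref{d:adm}.

Finally, call round $j$ \emph{accurate} if, for all $f,g\in G_j$,
\[
\big|\hat R(f)-\hat R(g)-\big(\bar R(f)-\bar R(g)\big)\big|\le t_j/10.
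\]

\subsection{Deterministic argument}

The event $\Omega$ is assumed to hold throughout this subsection.

\begin{Lemma}\label{l:compare}
Let $j<J$, $t=t_j$, $\alpha=\alpha(t)$ and $\theta=\min(1,2\rho_0/t)$. Suppose that $f_j\in F_t$, and define $u_f$ and $\bar R(f)$ as in round $j$ for all $f\in F_t$. Then, for every $f\in F_t$,
\begin{gather}
\frac1N\sum_{i=1}^N\big|u_f(i)-\alpha(\phi_\tau h_f-\phi_\tau h_{f_j})(X_i)\big|\le C\kappa t,\label{eq:C1}\\
\bar R(f)-\bar R(f^*)\ge\theta^{-1}P\cL_{f^*+\theta(f-f^*)}-C\kappa t.\label{eq:C2}
\end{gather}
\end{Lemma}

\begin{proof}
Call $i$ regular if $i\notin\cO$, $|h_f(X_i)|<\tau$ and $|h_{f_j}(X_i)|<\tau$. By \eqref{eq:O1}, at most $CK$ indices are not regular. Since $2\alpha\tau\le\tau(t)$, no clipping is active at a regular index, and the corresponding term in \eqref{eq:C1} vanishes. Every other term is at most $2\tau(t)$. As $\tau(t)K/N=\kappa t$, this proves \eqref{eq:C1}.

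At a regular index, the $i$-th term of $\bar R(f)-\bar R(f^*)$ equals $\cL_f(X_i,Y_i)=\psi(\alpha\phi_\tau h_f)(X_i,Y_i)$. At any index, this term and $\psi(\alpha\phi_\tau h_f)(X_i,Y_i)$ are both at most $2\tau(t)$ in absolute value, by the Lipschitz property. Hence
\[
\bar R(f)-\bar R(f^*)\ge P_N\psi(\alpha\phi_\tau h_f)-C\kappa t.
\]
Convexity of the loss gives $\psi(g)\ge\theta^{-1}\psi(\theta g)$ pointwise, for any function $g$. Moreover, $\theta\alpha=\alpha(\theta t)$ and $\theta t=\min(t,2\rho_0)$. By \eqref{eq:O3},
\[
P_N\psi(\alpha\phi_\tau h_f)\ge\theta^{-1}\big(P\psi(\theta\alpha h_f)-C\kappa\theta t\big).
\]
Since $\alpha h_f=f-f^*$, this proves \eqref{eq:C2}.
\end{proof}

\begin{Lemma}\label{l:start}
We have $f^*\in G_0\subset F_{t_0}$.
\end{Lemma}

\begin{proof}
Since $P\cL_{f_0}\le D<t_0$, \eqref{eq:growth} gives $f_0\in F_{t_0}$. For $f\in F_{t_0}$, \eqref{eq:C1}, \eqref{eq:O2} and the triangle inequality yield
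\begin{equation}\label{eq:start}
\Big|\frac1N\sum_{i=1}^N|u_f(i)|-\|f-f^*\|_{L_1}\Big|\le\|f_0-f^*\|_{L_1}+C\kappa t_0<2D.
\end{equation}
Taking $f=f^*$ shows that $f^*\in G_0$.

The set $G_0$ is star-shaped around $f_0$. If it were not contained in $F_{t_0}$, it would contain some $f$ with $\|f-f^*\|_{L_2}=r\alpha(t_0)$. Then $\|f-f^*\|_{L_1}\ge P\cL_f\ge t_0=4D$ by \eqref{eq:growth}, and \eqref{eq:start} would contradict $f\in G_0$.
\end{proof}

\begin{Lemma}\label{l:round}
Let $j<J$. Suppose that $f^*\in G_j\subset F_{t_j}$ and that round $j$ is performed and accurate. Then $f^*\in G_{j+1}$. If $j<J-1$, then $G_{j+1}\subset F_{t_{j+1}}$. If $j=J-1$, every $f\in G_J$ satisfies $P\cL_f<\rho$ and $\|f-f^*\|_{L_2}<r$.
\end{Lemma}

\begin{proof}
Use the notation of Lemma~\ref{l:compare}. By accuracy and \eqref{eq:C2}, every $f\in G_j$ satisfies
\[
\hat R(f)-\hat R(f^*)\ge\theta^{-1}P\cL_{f^*+\theta(f-f^*)}-t/8.
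\]
The excess risk is non-negative on $F$, so $\hat R(f^*)\le\inf_{G_j}\hat R+t/8$ and $f^*\in G_{j+1}$. For $f\in G_{j+1}$, the left-hand side is at most $t/4$, whence $P\cL_{f^*+\theta(f-f^*)}<\theta t/2$.

If $j<J-1$, then $\theta t/2\ge\rho$, and \eqref{eq:growth} gives
\[
\theta\|f-f^*\|_{L_2}<r\alpha(\theta t/2)=\theta r\alpha(t/2).
\]
If $j=J-1$, then $t<2\rho$ and $\theta=1$. Thus $P\cL_f<\rho$, and \eqref{eq:growth} gives $\|f-f^*\|_{L_2}<r$.
\end{proof}

\begin{Lemma}\label{l:cost}
Suppose that $n<N$ and that $\Omega'$ and \eqref{eq:outputs} hold. There are deterministic integers $(m_j')_{j<J}$ with $\sum_jm_j'\le n$ such that $m_j'$ is admissible in round $j$ whenever $G_j\subset F_{t_j}$.
\end{Lemma}

\begin{proof}
Let $t=t_j$, $\alpha=\alpha(t)$ and $m\le n$. Take $v_f=\alpha(\tilde h_f-\tilde h_{f_j})$. By \eqref{eq:C1}, \eqref{eq:O4} and $\alpha\rho\le t$, the first quantity in \eqref{eq:adm} is at most $C\kappa t+C\alpha\gamma/\sqrt m$. By \eqref{eq:O5} and $1+p/x\le2\log(en/m)$, the second is at most $C\alpha\gamma\log(en/m)/\sqrt m$. With $n_*=\gamma^2/\rho^2$, it follows that $m$ is admissible if
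\begin{equation}\label{eq:enough}
m\ge Cn_*\max\Big(\frac\rho{t_j},\frac\rho{\rho_0}\Big)\log^2\frac{en}m.
\end{equation}

Put $q_j=\frac1{10}\max(\sqrt{\rho/t_j},1/J)$ and $m_j'=\lceil nq_j\rceil$. Since $t_j\ge2^{J-1-j}\rho$, we have $\sum_{j<J}q_j\le1/2$. Since $r_0\le A$ and $x\ge1$, \eqref{eq:outputs} gives $n\ge C_0J\ge10J$. Hence $nq_j\ge1$, so $m_j'\le2nq_j$ and $\sum_jm_j'\le n$.

Finally, $\rho/t_j\le100q_j^2$ and $1/(10J)\le q_j\le1$. Therefore
\[
\max\Big(\frac\rho{t_j},\frac\rho{\rho_0}\Big)\frac{\log^2(e/q_j)}{q_j}\le C\Big(1+\frac{r^2}{r_0^2}J\log^2J\Big).
\]
For $C_0$ large, \eqref{eq:outputs} now shows that $m_j'$ satisfies \eqref{eq:enough}.
\end{proof}

The vectors in this proof depend on unobserved quantities. They serve only to show that the search in Definition~\ref{d:adm} has a solution. The estimator may use any solution.

\subsection{Stochastic argument}

Besides symmetrization and Bernstein's inequality, we use three standard results.

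\emph{Contraction} \cite[Theorem~4.12]{LT}. If the $\varphi_i$ are $1$-Lipschitz with $\varphi_i(0)=0$, then for every bounded $V\subset\R^m$ and $p\ge1$,
\[
\Big\|\sup_{v\in V}\Big|\sum_i\sigma_i\varphi_i(v_i)\Big|\Big\|_p\le2\Big\|\sup_{v\in V}\Big|\sum_i\sigma_iv_i\Big|\Big\|_p.
\]

\emph{Talagrand's inequality} for independent variables \cite[Theorem~3]{Mas}, combined with symmetrization. If $|g|\le b$ and $Pg^2\le v^2$ for all $g\in\mathcal G$, then with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:tal}
\sup_{g\in\mathcal G}|(P_N-P)g|\le C\Big(\E\sup_{g\in\mathcal G}\Big|\frac1N\sum_{i=1}^N\sigma_ig(X_i,Y_i)\Big|+v\sqrt{\frac uN}+\frac{bu}N\Big).
\end{equation}

\emph{The majorizing measure theorem} \cite[Chapter~2]{Tal}. If $T\subset L_2$ and $w(T)<\infty$, there are maps $\pi_s:T\to T$, $s\ge0$, each taking at most $2^{2^s}$ values, such that
\[
\sup_{g\in T}\sum_{s\ge0}2^{s/2}\|g-\pi_sg\|_{L_2}\le Cw(T).
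\]

\begin{Lemma}\label{l:omega}
The event $\Omega$ has probability at least $1-6e^{-x}$.
\end{Lemma}

\begin{proof}
Apply \eqref{eq:tal} with $u=x$ to the class of functions $(|\phi_\tau h|-\tau/2)_+$, and then to the class of functions $|\phi_\tau h|$, where $h\in H$. In both cases one may take $b=\tau$ and $v=r$, and the Rademacher average is at most $2\cR$. By \eqref{eq:small} and $x\le K$, both deviations are at most $C\kappa\rho$.

Functions of the first class have mean at most $\cB$ and equal $\tau/2$ where $|h|\ge\tau$. The number of such indices is therefore at most $C\kappa\rho N/\tau\le CK$, which is \eqref{eq:O1}. The second class gives \eqref{eq:O2}, since $P|h-\phi_\tau h|\le\cB$.

Now let $t\in[\rho,2\rho_0]$ and $\alpha=\alpha(t)$, so that $\alpha^2\le2t/\rho$. The functions $\psi(\alpha\phi_\tau h)$ have $b=\alpha\tau$, $v=\alpha r$ and Rademacher average at most $2\alpha\cR$. By \eqref{eq:tal} with $u=\alpha x$, their deviation is at most $C\alpha^2\kappa\rho\le C\kappa t$. Removing the clipping changes their means by at most $\alpha\cB\le\kappa t$. This is \eqref{eq:O3} at level $t$. The failure probabilities of all required levels sum to at most
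\[
e^{-x}+\sum_{i\ge0}\exp(-2^{i/2}x)\le4e^{-x}.\qedhere
\]
\end{proof}

The next lemma turns a chain into an $L_1$ approximation with a small Rademacher average. It will be applied twice, first under $P$ and then under $P_N$. Let $s_0$ be the least integer with $2^{s_0}\ge x$.

\begin{Lemma}\label{l:chain}
Let $V_1,\dots,V_m$ be independent, and let $\nu$ be the average of their laws. For $h\in H$ and $s\ge s_0$, let $\Delta_sh\in L_2(\nu)$. Suppose that $\Delta_sh$ takes at most $4^{2^s}$ values as $h$ varies, and that
\[
\sum_{s\ge s_0}2^{s/2}\|\Delta_sh\|_{L_2(\nu)}\le\Gamma\quad\text{for all }h\in H.
\]
Let $\Delta_s^mh$ be $\Delta_sh$ clipped at level $\|\Delta_sh\|_{L_2(\nu)}\sqrt{m/2^s}$ if $2^s\le m$, and let it be $0$ otherwise. Put $h^{[m]}=\sum_s\Delta_s^mh$. Then
\[
\Big\|\sum_s\Delta_sh-h^{[m]}\Big\|_{L_1(\nu)}\le\frac\Gamma{\sqrt m},\qquad
\|h^{[m]}\|_{L_2(\nu)}\le\frac\Gamma{\sqrt x},\qquad
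\|h^{[m]}\|_\infty\le\frac{\Gamma\sqrt m}x,
\]
and, for all $p\ge1$,
\[
\Big\|\sup_{h\in H}\Big|\frac1m\sum_{l=1}^m\sigma_lh^{[m]}(V_l)\Big|\Big\|_p\le C\Big(1+\frac px\Big)\frac\Gamma{\sqrt m}.
\]
\end{Lemma}

\begin{proof}
Write $a_s=\|\Delta_sh\|_{L_2(\nu)}$. Clipping at level $b>0$ changes $\Delta_sh$ by at most $a_s^2/b$ in $L_1(\nu)$, and removing it changes it by at most $a_s$. In both cases, $\|\Delta_sh-\Delta_s^mh\|_{L_1(\nu)}\le a_s\sqrt{2^s/m}$. Summing over $s$ gives the first bound. The next two follow from $\sum_sa_s\le\Gamma/\sqrt x$ and $\sum_sa_s2^{-s/2}\le\Gamma/x$.

For $u\ge1$, Bernstein's inequality gives
\[
\mathbb P\Big(\Big|\frac1m\sum_{l=1}^m\sigma_l\Delta_s^mh(V_l)\Big|>2ua_s\sqrt{\frac{2^s}m}\Big)\le2e^{-u2^s}.
\]
For $u\ge6$, a union bound over all links shows that the supremum exceeds $2u\Gamma/\sqrt m$ with probability at most
\[
\sum_{s\ge s_0}2\cdot4^{2^s}e^{-u2^s}\le e^{-ux/2}.
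\]
Integrating this tail proves the moment bound.
\end{proof}

\begin{Lemma}\label{l:omegaprime}
If $n<N$, then $\Omega'$ holds with probability at least $1-2e^{-x}$.
\end{Lemma}

\begin{proof}
\emph{Step 1: a chain under $P$.} Choose $T$ as in the definition of $\cW$, with $w(T)\le\cW+r$. For $h\in H$, choose $g_h\in T$ with $\|h-g_h\|_{L_1}\le\kappa\rho$. Let the maps $\pi_s$ be given by the majorizing measure theorem. For each value $a$ taken by $\pi_{s_0}g_h$, fix $h_a\in H$ with $\pi_{s_0}g_{h_a}=a$. Define
\begin{align*}
\Delta_{s_0}h&=h_a+(a-g_{h_a}),&&\text{where }a=\pi_{s_0}g_h,\\
\Delta_sh&=\pi_sg_h-\pi_{s-1}g_h,&&\text{for }s>s_0.
\end{align*}
There are at most $4^{2^s}$ links at level $s$. Their sum is $g_h+h_a-g_{h_a}$, which is within $2\kappa\rho$ of $h$ in $L_1$. Since $\|h_a\|_{L_2}\le r$ and $2^{s_0}\le2x$,
\[
\sum_{s\ge s_0}2^{s/2}\|\Delta_sh\|_{L_2}\le C\gamma.
\]
Apply Lemma~\ref{l:chain} to $X_1,\dots,X_N$, and call the resulting functions $\bar h=\sum_s\Delta_s^Nh$.

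\emph{Step 2: approximation on the sample.} Consider the functions $|\phi_\tau h-\bar h|$, $h\in H$. By Lemma~\ref{l:chain} and contraction, their means are at most $\cB+2\kappa\rho+C\gamma/\sqrt N$, and their Rademacher average is at most $2\cR+C\gamma/\sqrt N$. In \eqref{eq:tal}, one may take $v=r+C\gamma/\sqrt x$ and $b=\tau+C\gamma\sqrt N/x$. With $u=x$ and \eqref{eq:small}, we obtain, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:approx}
\sup_{h\in H}P_N|\phi_\tau h-\bar h|\le C\kappa\rho+\frac{C\gamma}{\sqrt N}.
\end{equation}

\emph{Step 3: the clipped links form a chain under $P_N$.} For a non-zero link, the variables
\[
\xi_i=\frac{2^s\,\Delta_s^Nh(X_i)^2}{N\|\Delta_sh\|_{L_2}^2}
\]
are independent, lie in $[0,1]$ and satisfy $\sum_i\E\xi_i\le2^s$. Hence $\E\exp(\sum_i\xi_i)\le\exp((e-1)2^s)$, and $\sum_i\xi_i>9\cdot2^s$ has probability at most $e^{-7\cdot2^s}$. Since $\sum_{s\ge s_0}4^{2^s}e^{-7\cdot2^s}\le e^{-x}$, with probability at least $1-e^{-x}$,
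\begin{equation}\label{eq:links}
\|\Delta_s^Nh\|_{L_2(P_N)}\le3\|\Delta_sh\|_{L_2}\quad\text{for all }h\in H\text{ and }s\ge s_0.
\end{equation}

\emph{Step 4: a second clipping.} Fix a sample satisfying \eqref{eq:approx} and \eqref{eq:links}, and let $m\le n$. Apply Lemma~\ref{l:chain} with $V_l=U_l$, with $\nu$ uniform on $\{1,\dots,N\}$ and with the links $i\mapsto\Delta_s^Nh(X_i)$. By \eqref{eq:links}, one may take $\Gamma=C\gamma$. The resulting vectors $\tilde h$ satisfy \eqref{eq:O5} and
\[
\frac1N\sum_{i=1}^N|\bar h(X_i)-\tilde h(i)|\le\frac{C\gamma}{\sqrt m}.
\]
Together with \eqref{eq:approx} and $m\le N$, this gives \eqref{eq:O4}.
\end{proof}

\begin{Lemma}\label{l:accurate}
For every fixed dataset, all performed rounds are accurate with probability at least $1-e^{-x}$ over the indices $I_l$.
\end{Lemma}

\begin{proof}
There is nothing to prove if $n=N$. Otherwise, condition on the rounds before round $j$. This fixes $G_j$, $f_j$, $m_j$ and the vectors $v_f$, while the next $m_j$ indices remain i.i.d.\ uniform. Put
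\[
g_f(i)=\bar\ell\big(f_j(X_i')+v_f(i),Y_i'\big)-\bar\ell\big(f_j(X_i'),Y_i'\big)
\]
and
\[
W=\sup_{f\in G_j}\Big|\frac1{m_j}\sum_lg_f(I_l)-\frac1N\sum_{i=1}^Ng_f(i)\Big|.
\]
Symmetrization, contraction and the second part of \eqref{eq:adm} give $\|W\|_p\le t_j/100$. By Markov's inequality, $W\le et_j/100$ outside an event of conditional probability at most $e^{-p}=e^{-x}m_j/n$.

By the first part of \eqref{eq:adm}, replacing $v_f$ by $u_f$ changes the average of $g_f$ over all $N$ indices by at most $t_j/100$. The round is therefore accurate, because $2(e+1)/100<1/10$. The numbers $m_j$ of the performed rounds always sum to at most $n$, so the total failure probability is at most $e^{-x}$.
\end{proof}

\subsection{End of the proof of Theorem~\ref{th:main}}

By Lemmas~\ref{l:omega}, \ref{l:omegaprime} and~\ref{l:accurate}, with probability at least $1-9e^{-x}$, the event $\Omega$ holds, the event $\Omega'$ holds if $n<N$, and every performed round is accurate. We work on this event.

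Lemma~\ref{l:start} gives $f^*\in G_0\subset F_{t_0}$. Let $j<J$, and suppose that the rounds before $j$ were performed and that $f^*\in G_i\subset F_{t_i}$ for all $i\le j$. If $n<N$, Lemma~\ref{l:cost} gives $m_i\le m_i'$ for all $i\le j$, so enough indices remain to perform round $j$. If $n=N$, round $j$ is performed because $N\ge J$, which is either assumed or implied by \eqref{eq:outputs}. Lemma~\ref{l:round} then continues the induction.

The first $J$ rounds are thus performed, and every $f\in G_J$ satisfies $\|f-f^*\|_{L_2}<r$ and $P\cL_f<r^2/A$. The sets $G_j$ are non-empty and decreasing, so $\hat f\in G_J$. \qed

\end{document}
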